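# Diffusion Models Are Adaptively Minimax on Manifolds under Hölder Losses of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $\alpha$-smooth density on an unknown $\beta$-smooth manifold of dimension $d$, the minimax rate under the Hölder adversarial loss of order $\gamma$ is $n^{-1/2}\vee n^{-(\alpha+\gamma)/(2\alpha+d)}\vee n^{-\beta\gamma/d}$. The guarantee of Tang and Yang (2024) for diffusion models misses this rate by a polynomial factor for small $\gamma$, and it stops at $\gamma=1$. We construct one forward-backward diffusion model with ReLU scores that attains the minimax rate, up to logarithmic factors, for all $\gamma>0$ at once. It uses no knowledge of $d,\alpha,\beta$ or $\gamma$. For $\gamma\le1$, penalized denoising score matching already suffices, so isotropic Gaussian noise is not the obstacle it was suspected to be. To cover all orders, we continue to descend the score matching loss along guidance directions.

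## 1 Introduction

A generative model for data near a low-dimensional manifold must learn both where the manifold lies and how mass is spread over it. The Hölder adversarial losses
$$d_\gamma(p,q)=\sup_{\|f\|_{C^\gamma(\mathbb R^D)}\le1}\Big|\int f\,dp-\int f\,dq\Big|,\qquad\gamma>0,$$
separate these tasks. Small orders detect slight misplacement of the support. The order $\gamma=1$ gives the 1-Wasserstein distance on bounded sets, and large orders measure the accuracy of smooth statistics of the generated data. For $\beta>1$ and $0\le\alpha\le\beta-1$, Tang and Yang (2023) showed that the minimax rate on closed manifolds is, up to logarithms,
$$r_n(\gamma)=n^{-\frac12}\vee n^{-\frac{\alpha+\gamma}{2\alpha+d}}\vee n^{-\frac{\beta\gamma}{d}}.\tag{1}$$
For a diffusion model tuned to $(d,\alpha,\beta)$, Theorem 2 of Tang and Yang (2024) gives
$$\widetilde O\big(n^{-\frac12}\vee n^{-\frac{\alpha+\gamma}{2\alpha+d}}\vee n^{-\frac{\beta\gamma}{2\alpha+d}}\big),\qquad0<\gamma\le1.\tag{2}$$
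They suspected that the weaker last term is caused by the isotropic forward noise. They left this point open, along with adaptation to unknown $(d,\alpha,\beta)$. We therefore ask: *can one diffusion model attain (1) for every order $\gamma$, without being told the dimension or the smoothness?*

**Related works.** Oko et al. (2023) proved near-minimax rates for diffusion models on Euclidean domains and linear subspaces. On curved manifolds, Azangulov et al. (2024) reduced the dependence on the ambient dimension, and Zhang et al. (2026) and Fu et al. (2026) gave further analyses of the 1-Wasserstein rate. Chakraborty et al. (2026) obtained Wasserstein rates for general low-dimensional measures. Shen et al. (2026) derived a support estimate with Hausdorff error $\widetilde O(n^{-\beta/d})$ from score matching, but not a rate for the distribution. These results do not give (1) for small $\gamma$, and they give nothing better than the Wasserstein rate for $\gamma>1$.

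Outside diffusion models, the estimator of Tang and Yang (2023) fits charts explicitly. It is built for a given $\gamma$ and has a version that adapts to smoothness. The adversarial estimator of Stéphanovitch (2025) is optimal for all $\gamma\ge1$ at once when $\beta=\alpha+1$ is known.

**Our contributions.** Theorem 1 shows that penalized denoising score matching attains (1) adaptively on the whole range $0<\gamma\le1$ of (2). Theorem 2, the main result, adds a second training stage and attains (1) for all $\gamma>0$ simultaneously. The forward noise and the backward sampler are the standard ones. To our knowledge, no earlier estimator of any type has been shown to be both adaptive to $(d,\alpha,\beta)$ and simultaneously optimal for all $\gamma>0$ in this model.

## 2 Diffusion Model and Score Estimation

We observe $2n$ independent draws from a distribution $\mu$ on the unit ball of $\mathbb R^D$. The two halves have empirical measures $P_n$ and $P_n'$, and $\mathbb X$ is the set of points in the first half. We write $\nu(g)=\int g\,d\nu$ and $\nu_t=\nu*\mathcal N(0,tI_D)$. Put
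$$\ell=\lceil\log n\rceil,\qquad K=\ell^2,\qquad\tau=4^{-K},\qquad T=4^K.$$
We divide $[\tau,T]$ into blocks $I_k=[\sigma_k^2,4\sigma_k^2)$, where $\sigma_k=2^k$ and $-K\le k<K$.

### 2.1 Forward and backward diffusions

The forward process is $X_t=X_0+B_t$ with $X_0\sim\mu$, and its score is $s(\cdot,t)=\nabla\log\mu_t$. Let $\Pi_k$ be the projection onto the cube $[-\ell/\sigma_k,\ell/\sigma_k]^D$. A drift $S(x,t)$ is *admissible* if on each $I_k$ it equals $\Pi_k\phi_k$ for a ReLU network $\phi_k$. It generates the law $p_S$ of $Y_{T-\tau}$, where
$$dY_r=S(Y_r,T-r)\,dr+dB_r,\qquad Y_0\sim\mathcal N(0,(1+T)I_D).\tag{3}$$

This is the model of Tang and Yang (2024) in rescaled coordinates. Their Ornstein–Uhlenbeck process with mean factor $m$ has the law of $mX_t$ at $t=m^{-2}-1$. The same change of variables turns their backward diffusion with score $m^{-1}S(x/m,t)$ into (3).

### 2.2 Penalized score matching

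Let $s_y(x,t)=(y-x)/t$ and $\xi\sim\mathcal N(0,I_D)$. For vector fields $V,W$, define
$$\langle V,W\rangle_{k,y}=\int_{I_k}\mathbb E\big[(V\cdot W)(y+\sqrt t\,\xi,t)\big]dt,\qquad\|V\|_k^2=\int\|V\|_{k,y}^2\,\mu(dy).$$
The denoising score matching loss and the score error on block $k$ are
$$L_k(S;\nu)=\int\|S-s_y\|_{k,y}^2\,\nu(dy),\qquad e_k(S)=\|S-s\|_k.$$
Since $s(X_t,t)=\mathbb E[s_{X_0}(X_t,t)\mid X_t]$, we have $L_k(S;\mu)=e_k(S)^2+L_k(s;\mu)$ (Vincent, 2011).

Let $\Phi$ be the countable set of ReLU networks $\mathbb R^{D+1}\to\mathbb R^D$ with dyadic rational parameters. We encode a network by its depth, its widths, its number of nonzero parameters, and their positions, numerators and binary exponents. Each integer $m$ is written with $O(\log(2+|m|))$ bits in a prefix code. Let $\operatorname{len}(\phi)$ be the total length. Following the minimum complexity principle of Barron and Cover (1991), set
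$$\widehat\phi_k\in\arg\min_{\phi\in\Phi}\Big\{L_k(\Pi_k\phi;P_n)+\frac{\ell^3}{n}\operatorname{len}(\phi)\Big\},\qquad S^0=\Pi_k\widehat\phi_k\ \text{ on }I_k.\tag{4}$$
The minimum exists because only finitely many networks have a given length. All ties are broken in a fixed order.

### 2.3 Guided descent

Let $\mathcal T_j$ be the set of functions $g$ with three bounded continuous derivatives such that $|g|\le1$ and $|\nabla g|\le2^j$.

Fix a tensor Daubechies basis of class $C^{D+3}$. Let $\Psi_j$, $j\ge0$, be its wavelets at resolution $2^{-j}$, with the scaling functions included in $\Psi_0$. We multiply them by $c2^{-jD/2}$ so that $\sum_{\Psi_j}|\psi|\le1$ and $\sum_{\Psi_j}|\nabla\psi|\le2^j$. For $0<\gamma\le D$, a function in the unit ball of $C^\gamma$ has a uniformly convergent expansion whose level-$j$ coefficients are $O(2^{-j\gamma})$ (Meyer, 1992, Chapter 6). Hence
$$d_\gamma(p,\mu)\le C\sum_{j\ge0}2^{-j\gamma}\Delta_j(p),\qquad\Delta_j(p):=\sum_{\psi\in\Psi_j}|p(\psi)-\mu(\psi)|\le\sup_{g\in\mathcal T_j}|p(g)-\mu(g)|.\tag{5}$$

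For $0\le j\le J:=2\ell$, let $\mathcal A_j$ consist of the $\psi\in\Psi_j$ whose supporting box is within distance $4\cdot2^{-j}$ of $\mathbb X$, and let $N_j=|\mathcal A_j|$. Let $\chi_j$ be the mollification at radius $2^{-j}$ of $1\wedge(2^j\operatorname{dist}(\cdot,\mathbb X)-2)_+$. It vanishes within distance $2^{-j}$ of $\mathbb X$ and equals one beyond distance $4\cdot2^{-j}$. Define tests, thresholds and weights by
$$\mathcal G_j=\Big\{\sum_{\psi\in\mathcal A_j}\pm\psi\Big\}\cup\{\pm\chi_j\}\subset\mathcal T_j,\qquad\eta_j=\ell^8\sqrt{N_j/n},\qquad\omega_{jk}=1\wedge2^j\sigma_k,$$
where all choices of signs are allowed. The weights $\omega_{jk}$ are defined for every $j\ge0$.

For an admissible $S$, put
$$u_{S,g}(x,t)=\mathbb E[g(Y_{T-\tau})\mid Y_{T-t}=x],\qquad\Gamma_k(S,g;\nu)=\int\langle\nabla u_{S,g},S-s_y\rangle_{k,y}\,\nu(dy).$$
The field $\nabla u_{S,g}$ guides the current sampler towards large values of $g$. The derivative of $L_k(\cdot;\nu)$ in this direction is $2\Gamma_k$.

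Starting from $S=S^0$, repeat the following at most $n$ times.

1. Find $j\le J$ and $g\in\mathcal G_j$ with $p_S(g)-P_n'(g)>\eta_j$. If there are none, stop.
2. Choose the block $k$ that maximizes $\Gamma_k(S,g;P_n')$.
3. Let $v$ be the first network in $\Phi$ with $\sup_{|y|\le1}\|v-\nabla u_{S,g}\|_{k,y}\le\omega_{jk}/n$. On $I_k$ only, replace $S$ by
$$\Pi_k\Big(S-\frac{\eta_j}{\ell^7\omega_{jk}^2}\,v\Big).\tag{6}$$

The final drift $\widehat S$ is admissible, and the estimator is $\widehat p=p_{\widehat S}$.

Refining a diffusion model against tests is the idea of discriminator guidance (Kim et al., 2023; Husain et al., 2026). Pang et al. (2023) observed that a simple calibration lowers the score matching loss. Correcting violated tests while a quadratic potential decreases is familiar from multicalibration (Hébert-Johnson et al., 2018).

## 3 Main Results

For $a>0$, $C^a$ consists of functions with bounded derivatives up to order $\lceil a\rceil-1$, the highest being Hölder with exponent $a-\lceil a\rceil+1$. The class $C^0$ consists of bounded measurable functions.

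### 3.1 Assumptions

**Assumption A.** Let $1\le d<D$ and $0\le\alpha\le\beta-1$. The distribution $\mu$ is supported in the unit ball and
$$\mu=\sum_{i=1}^M(G_i)_\#\big(a_i(z)^2\,dz\big),\qquad G_i(z)=b_i+O_i\big(z,H_i(z)\big),\qquad z\in U=[-r,r]^d.$$
Here $r\le1/2$, the matrices $O_i$ are orthogonal, and $M$, $|b_i|$, $\|H_i\|_{C^\beta(U)}$ and $\|a_i\|_{C^\alpha(U)}$ are at most $A$.

The assumptions behind (2) imply Assumption A, as Appendix A shows. Assumption A also allows intersecting pieces and vanishing densities.

Constants $c,C$ depend only on $(D,\alpha,\beta,A)$, and on $\gamma$ where it appears. The notation $\widetilde O$ hides a factor $C\ell^q$, with $q$ independent of $\gamma$. Throughout, $n$ exceeds a threshold that depends only on $(D,\alpha,\beta,A)$.

### 3.2 Orders up to one

**Theorem 1 (Penalized score matching).** *Under Assumption A, with probability at least $1-1/n$,*
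$$d_\gamma(p_{S^0},\mu)=\widetilde O(r_n(\gamma))\qquad\text{for all }0<\gamma\le1.$$

This is polynomially faster than (2) whenever $\alpha>0$ and $\beta\gamma<\alpha+\min(\gamma,d/2)$. For $(d,\alpha,\beta,\gamma)=(4,2,3,1/4)$, the rate improves from $n^{-3/32}$ to $n^{-3/16}$.

Tang and Yang (2024) truncate the output and constrain only the Hölder seminorm of the test function $f$. Our bounds hold for that loss after projecting the output onto the unit ball, since $f\circ\operatorname{proj}-f(0)$ has $C^\gamma$ norm at most two.

### 3.3 All orders

**Theorem 2 (Simultaneous adaptive optimality).** *Under Assumption A, with probability at least $1-1/n$,*
$$d_\gamma(\widehat p,\mu)=\widetilde O\Big(n^{-\frac12}\vee n^{-\frac{\alpha+\gamma}{2\alpha+d}}\vee n^{-\frac{\beta\gamma}{d}}\Big)\qquad\text{for all }\gamma>0.$$

Since $d_\gamma\le2$, both theorems also hold in expectation. For $\beta>1$ and large enough $A$, they match the lower bound of Tang and Yang (2023) up to logarithms. In particular, $\widehat p$ reproduces all expectations of $C^{d/2}$ functions at the parametric rate, and it remains optimal for the losses most sensitive to the support.

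## 4 Technical Highlights

**Resolution that follows the noise.** The construction behind (2) resolves the manifold at scale $n^{-1/(2\alpha+d)}$ at all small noise levels. We need the resolution to be a free parameter.

**Lemma 1.** *For every block $k$ and every $h\in[1/n,1]$, there are $\phi,\phi'\in\Phi$ such that*

*(a) $\operatorname{len}(\phi)=\widetilde O(h^{-d})$ and $e_k(\Pi_k\phi)^2=\widetilde O(h^{2\alpha}+h^{2\beta}\sigma_k^{-2}+n^{-1})$;*

*(b) $\operatorname{len}(\phi')=\widetilde O(1+\sigma_k^{-d})$ and $e_k(\Pi_k\phi')^2\le n^{-1}$.*

At small noise $\sigma$, the best choice is $h=(\sigma^2/n)^{1/(2\beta+d)}$. This reaches the sample spacing $n^{-1/d}$ at $\sigma=n^{-\beta/d}$. Such large networks have large variance, but an error at noise $\sigma$ moves mass only a distance $\widetilde O(\sigma)$.

**A failed test gives a descent direction.** Bounds that use only the size of the score error stop improving at $\gamma=1$. We use a signed identity instead. It comes from the backward Kolmogorov equation, which Mimikos-Stamatopoulos et al. (2024) and Giapitzakis et al. (2026) also use to study score errors. The gradient bound below does not depend on the Lipschitz constant of the network.

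**Lemma 2.** *Let $S$ be admissible, $j\ge0$ and $g\in\mathcal T_j$. Then $\nabla u_{S,g}$ is bounded and continuous. For every probability measure $\nu$ on the unit ball and every $|y|\le1$,*

*(a) $\big|p_S(g)-\nu(g)-\sum_k\Gamma_k(S,g;\nu)\big|\le C2^{j-K}$;*

*(b) $\|\nabla u_{S,g}\|_{k,y}\le C\ell^2\omega_{jk}$;*

*(c) $|p_S(g)-\mu(g)|\le C\ell^2\sum_k\omega_{jk}e_k(S)+C(1\wedge2^{j-K})$.*

**Lemma 3.** *Guided descent is well defined. A step with level $j$ and block $k$ lowers $L_k(\cdot;P_n')$ by at least $\ell^6N_j/(n\omega_{jk}^2)$. The procedure ends through its stopping rule.*

**Coarse corrections preserve fine accuracy.** A step at level $j$ is described by at most $\ell N_j$ bits. By Lemma 3, its gain exceeds the statistical cost of those bits, even after the blocks are weighted by $\omega_{j'k}^2$ for any $j'\ge j$. So the step preserves the error bounds at all finer levels. Those bounds in turn keep tests at fine levels from ever failing, which is how the procedure finds the right cutoff without knowing $\alpha$.

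## 5 Discussion

Diffusion models with isotropic noise can attain the full minimax rate (1), simultaneously in the loss and adaptively in the model. The result is statistical. Like (2), it assumes exact optimization and continuous-time sampling, and its logarithmic factors depend on $D$. Guided descent also uses exact expectations under the current model. We bound the number of correction networks and the information they take from the data, but not their size. Whether the first stage alone is optimal for $\gamma>1$ remains open.

## References

- Azangulov, I., Deligiannidis, G. and Rousseau, J. (2024) Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.
- Barron, A. and Cover, T. (1991) Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37.
- Chakraborty, S., Berthet, Q. and Bartlett, P. (2026) Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.
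- Fu, G., Suzuki, T., Lee, W. S. and Nitanda, A. (2026) Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
- Ghosal, S. and van der Vaart, A. (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29.
- Giapitzakis, G., Moitra, A., Risteski, A. and Rohatgi, D. (2026) Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
- Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018) Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Husain, H., De Bortoli, V. and Nock, R. (2026) Seasoning generative models for a generalization aftertaste. arXiv:2603.18817.
- Kim, D. et al. (2023) Refining generative process with discriminator guidance in score-based diffusion models. *ICML*.
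- Ladyzhenskaya, O., Solonnikov, V. and Ural'tseva, N. (1968) *Linear and Quasi-linear Equations of Parabolic Type*. AMS.
- Meyer, Y. (1992) *Wavelets and Operators*. Cambridge University Press.
- Mimikos-Stamatopoulos, N., Zhang, B. and Katsoulakis, M. (2024) Score-based generative models are provably robust: an uncertainty quantification perspective. arXiv:2405.15754.
- Oko, K., Akiyama, S. and Suzuki, T. (2023) Diffusion models are minimax optimal distribution estimators. *ICML*.
- Pang, T. et al. (2023) On calibrating diffusion probabilistic models. arXiv:2302.10688.
- Shen, Z., Hsieh, Y.-P. and He, N. (2026) Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792.
- Stéphanovitch, A. (2025) Generative model for optimal density estimation on unknown manifold. arXiv:2506.19587.
- Tang, R. and Yang, Y. (2023) Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.*, 51.
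- Tang, R. and Yang, Y. (2024) Adaptivity of diffusion models to manifold structures. *AISTATS*.
- Verdú, S. (2010) Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory*, 56.
- Vincent, P. (2011) A connection between score matching and denoising autoencoders. *Neural Comput.*, 23.
- Zhang, Z., Huang, K., Zhao, T., Wang, M. and Chen, M. (2026) Diffusion model for manifold data: score decomposition, curvature, and statistical complexity. arXiv:2603.20645.

# Supplementary Material

## A Regularity of the Model

Tang and Yang (2024) assume that $\mu$ has an $\alpha$-smooth density $f\ge c$ on a closed $\beta$-smooth manifold $\mathcal M$ whose reach is bounded below. Rescale so that $\mathcal M$ lies in the unit ball. By their Appendix A, for a small constant $r$, the inverse of the tangent projection at any $b\in\mathcal M$ is a $C^\beta$ graph map on $U$. Its image contains $\mathcal M\cap B(b,r)$.

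Take a maximal $r/4$-separated set $\{b_i\}\subset\mathcal M$, with graph maps $G_i$. Choose smooth bumps $\vartheta_i\ge0$ that equal one on $B(b_i,r/4)$ and are supported in $B(b_i,r/2)$. Then Assumption A holds with
$$a_i=\Big(\frac{\vartheta_i\sqrt f}{(\sum_m\vartheta_m^2)^{1/2}}\Big)\circ G_i\cdot\det(\nabla G_i^\top\nabla G_i)^{1/4}.$$
This function is in $C^\alpha$ because $\alpha\le\beta-1$ and the quantities under the roots are bounded below.

Under Assumption A, each $G_i$ is Lipschitz and satisfies $|G_i(z)-G_i(z')|\ge|z-z'|$. Hence, for $0<\delta\le1$,
$$\mu(B(x,\delta))\le C\delta^d,\qquad\operatorname{supp}\mu\text{ is covered by }C\delta^{-d}\text{ balls of radius }\delta.\tag{7}$$

## B Proofs of the Main Results

### B.1 Preliminaries

For admissible $S$, direct calculation gives $\|S-s_y\|_{k,y}\le C\ell$, and so $e_k(S)\le C\ell$. For every field $V$,
$$\|\Pi_kV-s_y\|_{k,y}^2\le\|V-s_y\|_{k,y}^2+n^{-2},\qquad\|\Pi_ks-s\|_k^2\le n^{-2}.\tag{8}$$
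Indeed, $s_y=-\xi/\sqrt t$ lies in the clipping cube when $|\xi|_\infty\le\ell$, and projection then reduces the distance to it. The complementary event contributes at most $Ce^{-\ell^2/4}$. The second bound follows from the same tail estimate and Jensen's inequality, applied to the squared distance from the cube.

**Lemma 4.** *Let $\{S_w\}$ be admissible drifts indexed by a prefix-free set of binary strings, and let $S'$ be admissible. Let $P$ be the empirical measure of $n$ draws from $\mu$, independent of these drifts. With probability at least $1-n^{-2}$, for all $w$ and $k$,*
$$e_k(S_w)^2\le3e_k(S')^2+2\big[L_k(S_w;P)-L_k(S';P)\big]+C\ell^2(|w|+\ell)/n.$$

Define
$$h_0=n^{-\frac1{2\alpha+d}},\qquad\rho=n^{-\frac\beta d},\qquad\theta=\frac d{2\beta+d},\qquad\varepsilon(\delta)=h_0^\alpha+(\rho/\delta)^\theta.$$
Then $\rho\le h_0$, $h_0^{-d}/n=h_0^{2\alpha}$, $\theta<1$ and $d/2-\theta\ge1/6$. Since $\beta-1\ge\alpha$,
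$$(\rho/h_0)^\theta=h_0^{(2\alpha\beta+(\beta-1)d)/(2\beta+d)}\le h_0^\alpha.$$
Consequently,
$$\varepsilon(\delta)\le2h_0^\alpha(h_0/\delta)^\theta\qquad\text{for }\delta\le h_0.\tag{9}$$
The function $\delta^\gamma(\rho/\delta)^\theta$ is monotone, so on $[\rho,h_0]$ it is at most $\rho^\gamma\vee h_0^{\alpha+\gamma}$. This interval contains $O(\ell)$ powers of two, and the terms below $\rho$ form a geometric series. Thus
$$\sum_{\delta\in2^{\mathbb Z},\ \delta\le h_0}\delta^\gamma\,(1\wedge\varepsilon(\delta))\le C\ell\,r_n(\gamma).\tag{10}$$

**Lemma 5.** *With probability at least $1-n^{-2}$, for all $k$,*
$$e_k(S^0)=\widetilde O\Big(\min\Big\{1,\ \varepsilon(\sigma_k),\ \sqrt{(1+\sigma_k^{-d})/n}\Big\}\Big).$$

*Proof.* Fix deterministic networks $\phi_k\in\Phi$, and let $S'=\Pi_k\phi_k$ on $I_k$. Apply Lemma 4 to the drifts that use a single network of $\Phi$ on all blocks. By (4), the difference of empirical losses on block $k$ is at most $\ell^3(\operatorname{len}(\phi_k)-\operatorname{len}(\widehat\phi_k))/n$. For large $n$, the negative part absorbs $C\ell^2\operatorname{len}(\widehat\phi_k)/n$. Hence
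$$e_k(S^0)^2\le3e_k(S')^2+C\ell^3\operatorname{len}(\phi_k)/n.$$

The first of the three claimed bounds always holds, and it implies the second when $\sigma_k<\rho$. Lemma 1(b) gives the third.

For $\sigma_k\ge\rho$, put $h_1=(\sigma_k^2/n)^{1/(2\beta+d)}$ and $h=h_0\wedge h_1\ge n^{-1/d}$. Since $h_1^{2\beta}\sigma_k^{-2}=h_1^{-d}/n=(\rho/\sigma_k)^{2\theta}$,
$$h^{2\alpha}+h^{2\beta}\sigma_k^{-2}+h^{-d}/n\le2\varepsilon(\sigma_k)^2.$$
Lemma 1(a) now gives the second bound. On each block, take $\phi_k$ to be the network that gives the better bound. ∎

### B.2 Proof of Theorem 1

For $\gamma\le1$ and $k\ge-K$, we have $\sum_{j\ge0}2^{-j\gamma}\omega_{jk}\le CK(1\wedge\sigma_k)^\gamma$. So (5) and Lemma 2(c) give
$$d_\gamma(p_{S^0},\mu)\le C\ell^4\sum_k(1\wedge\sigma_k)^\gamma e_k(S^0)+CK2^{-K\gamma}.$$
The last term is $O(1/n)$. By Lemma 5 and (10), the blocks with $\sigma_k\le h_0$ contribute $\widetilde O(r_n(\gamma))$. Each of the at most $2K$ other blocks contributes
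$$\widetilde O\big(n^{-1/2}(1\wedge\sigma_k)^{\gamma-d/2}\big)=\widetilde O\big(n^{-1/2}+h_0^{\alpha+\gamma}\big).\qquad∎$$

### B.3 Proof of Theorem 2

**Step 1: the good event.** We intersect the event of Lemma 5 with three further events. Each fails with probability at most $n^{-2}$.

*Occupied cells.* Take nested partitions of $\mathbb R^D$ into cubes of diameter $2^{-j}$, $0\le j\le J$. At each level, at most $n$ cubes have mass at least $4\ell/n$, and each of them misses $\mathbb X$ with probability at most $n^{-4}$. We require that all these cubes meet $\mathbb X$.

By (7), the unoccupied cubes at level $j$ then have total mass at most $C\ell2^{jd}/n$. When this bound is at most $1/2$, (7) shows that at least $c2^{jd}$ cubes are occupied. The number of occupied cubes is nondecreasing in $j$. The supporting boxes of $\Psi_j$ cover $\mathbb R^D$, and each meets a bounded number of cubes. Finally, $\chi_j$ vanishes on occupied cubes. Together with the covering bound in (7), these facts give, for $j\le J$,
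$$c\,(2^{jd}\wedge n/\ell)\le N_j\le C2^{jd},\qquad\mu(\chi_j)\le1\wedge C\ell2^{jd}/n.\tag{11}$$

*Tests.* Condition on the first half of the sample. Since $|\mathcal G_j|\le2^{N_j+1}$, Hoeffding's inequality and a union bound give
$$|P_n'(g)-\mu(g)|\le\sqrt{2(N_j+4\ell)/n}\le\eta_j/2\qquad(g\in\mathcal G_j,\ j\le J).\tag{12}$$

*Histories.* Given the first half, every finite sequence $(j_i,k_i,g_i)_{i\le m}$ with $g_i\in\mathcal G_{j_i}$ determines a drift through (6), without reference to $P_n'$. Encode each step by a continuation bit, the pair $(j_i,k_i)$, and $N_{j_i}+1$ bits for $g_i$. End with a stop bit. This is a prefix code of length at most $\ell\Lambda+1$, where $\Lambda=\sum_{i\le m}N_{j_i}$. We require the conclusion of Lemma 4 for this family, with $S'=S^0$ and $P=P_n'$.

**Step 2: corrections preserve finer levels.** Let $S^m$ be the drift after $m\ge0$ steps, and put
$$\mathcal E_j(S)^2=\sum_k\omega_{jk}^2e_k(S)^2.$$
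Fix any $j\ge0$, and suppose that the first $m$ steps all have levels $j_i\le j$. Then $\omega_{jk_i}\ge\omega_{j_ik_i}$. Each step changes only its own block, so Lemma 3 gives
$$\sum_k\omega_{jk}^2\big[L_k(S^m;P_n')-L_k(S^0;P_n')\big]\le-\ell^6\Lambda/n.$$
Multiply the inequality of Lemma 4 by $\omega_{jk}^2\le1$ and sum over the $2\ell^2$ blocks. For large $n$,
$$\mathcal E_j(S^m)^2\le3\mathcal E_j(S^0)^2-\frac{2\ell^6\Lambda}n+\frac{C\ell^5(\Lambda+1)}n\le3\mathcal E_j(S^0)^2+\frac{C\ell^5}n.$$

Since $\omega_{jk}\le1\wedge(2^j\sigma_k)^\theta$, we have $\omega_{jk}\varepsilon(\sigma_k)\le\varepsilon(2^{-j})$. Lemma 5 therefore gives $\mathcal E_j(S^0)=\widetilde O(\varepsilon(2^{-j}))$. Also $n^{-1/2}\le h_0^\alpha$, and $1\wedge2^{j-K}\le(\rho2^j)^\theta$ because $2^{-K}\le\rho$. By Lemma 2(c) and Cauchy–Schwarz, there is a constant $q$ such that
$$\sup_{g\in\mathcal T_j}|p_{S^m}(g)-\mu(g)|\le\ell^q\varepsilon(2^{-j})\qquad\text{whenever }j_1,\dots,j_m\le j.\tag{13}$$

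**Step 3: fine levels are never used.** Suppose that at least one step is taken. Let $j$ be the largest level used, and put $\delta=2^{-j}$. Consider a step at this level, with current drift $S^m$ and test $g$. All earlier steps have level at most $j$, so (12) and (13) give
$$\eta_j<p_{S^m}(g)-P_n'(g)\le\min\{2,\ \ell^q\varepsilon(\delta)+\eta_j/2\}.$$
The bound $\eta_j<2$ gives $N_j<4n/\ell^{16}$. For large $n$, (11) then forces $N_j\ge c\delta^{-d}$. If $\delta\le h_0$, (9) yields
$$c\,h_0^\alpha(h_0/\delta)^{d/2}\le\eta_j\le4\ell^qh_0^\alpha(h_0/\delta)^\theta.$$
Since $d/2-\theta\ge1/6$, the ratio $h_0/\delta$ is at most $\ell^{q'}$ for a constant $q'\ge0$. Thus every level used satisfies
$$2^{-j}\ge\delta_*:=h_0\ell^{-q'}.$$

**Step 4: summing over levels.** First let $\gamma\le d/2$.

If $2^{-j}<\delta_*$, then (13) applies to $\widehat S$ by Step 3. Hence $\Delta_j(\widehat p)\le2\wedge\ell^q\varepsilon(2^{-j})$. By (10), these levels contribute $\widetilde O(r_n(\gamma))$ to (5).

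If $2^{-j}\ge\delta_*$, then $j\le J$, because $h_0\ge1/n$. The stopping rule, the symmetry of $\mathcal G_j$ and (12) give $|\widehat p(g)-\mu(g)|\le3\eta_j/2$ for all $g\in\mathcal G_j$. Moreover, $\sum_{\psi\in\Psi_j\setminus\mathcal A_j}|\psi|\le\chi_j$. Using (11) and $1\wedge x\le\sqrt x$, we get
$$\Delta_j(\widehat p)\le\tfrac32\eta_j+\widehat p(\chi_j)+\mu(\chi_j)\le3\eta_j+2\mu(\chi_j)\le C\ell^8\sqrt{2^{jd}/n}.$$
These levels contribute $\widetilde O(n^{-1/2}\delta_*^{\gamma-d/2})=\widetilde O(h_0^{\alpha+\gamma})$.

This proves the theorem for $\gamma\le d/2$. For larger $\gamma$, use $d_\gamma\le Cd_{d/2}$ and $r_n(\gamma)=r_n(d/2)=n^{-1/2}$. The good event does not depend on $\gamma$. ∎

## C Proof of Lemma 1

Write $\sigma=\sigma_k$, $\zeta=e^{-\ell^3}$ and $\Omega=\{|x|\le1+2\ell\sigma\}\times I_k$. Note that $\sigma^{\pm1}\le2^{\ell^2}$. For a probability measure $\nu$ on $B(0,C)$, put
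$$F_\nu=(F^0_\nu,F^1_\nu)=\int(1,y)\,e^{-|x-y|^2/(2t)}\,\nu(dy).$$
The score of $\nu_t$ is $s^\nu=(F^1_\nu/F^0_\nu-x)/t$.

### C.1 From circuits to networks

A *circuit* is a computation of bounded depth whose gates are affine maps, $u_+$, products of two numbers, $e^{-u_+}$ and $1/(u\vee\zeta)$. Its size is its number of wires. We require its size, its constants and its intermediate values on $\Omega$ to be at most $e^{C\ell^3}$. We claim that a circuit of size $m$ can be approximated within $\zeta$ on $\Omega$ by some $\phi\in\Phi$ with $\operatorname{len}(\phi)=\widetilde O(m)$.

We use Lemmas F.6, F.7 and F.12 of Oko et al. (2023), restated as Lemmas C.5–C.7 of Tang and Yang (2024). They give ReLU networks that approximate, within $\epsilon$, the product on $[-R,R]^2$, the function $1/u$ on $[1/R,R]$, and $e^{-u}$ on $[0,\infty)$. The depth, width, number of nonzero parameters and logarithm of the largest parameter are all polynomial in $\log(R/\epsilon)$.

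Replace each such gate by its network with $R=e^{C\ell^3}$ and $\epsilon=e^{-\ell^4}$. Align layers using $u=u_+-(-u)_+$. Each exact gate is $e^{C\ell^3}$-Lipschitz on the relevant range and the depth is bounded. So the total error is at most $e^{C\ell^3-\ell^4}\le\zeta/2$.

The resulting network has $\widetilde O(m)$ nonzero parameters, width $W=\widetilde O(m)$, depth $L=\widetilde O(1)$ and parameter bound $B=e^{\widetilde O(1)}$. By induction over layers, changing each parameter by at most $\epsilon'\le1$ changes the output on $\Omega$ by at most $\epsilon'L((B+1)(W+1))^Le^{C\ell^2}$. Rounding each nonzero parameter to $\widetilde O(1)$ bits therefore proves the claim.

### C.2 From kernel integrals to scores

Suppose that a circuit of size $m$ computes $\widetilde F$ with $|\widetilde F-F_\nu|\le\zeta^2$ on $\Omega$. Let $\kappa=\mathrm{KL}(\mu_{\sigma^2}\|\nu_{\sigma^2})$. We show that some $\phi\in\Phi$ satisfies
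$$\operatorname{len}(\phi)=\widetilde O(m),\qquad e_k(\Pi_k\phi)^2\le C\ell^2\kappa+n^{-1}.\tag{14}$$

Since $t\ge\zeta$, the expression $(\widetilde F^1/(\widetilde F^0\vee\zeta)-x)/t$ is a circuit. Let $\phi$ approximate it within $\zeta$. On $\Omega\cap\{F_\nu^0\ge2\zeta\}$, we have $|\phi-s^\nu|\le C\zeta(1+1/t)$.

For compactly supported measures, the relative de Bruijn identity (Verdú, 2010) states that
$$\frac d{dt}\mathrm{KL}(\mu_t\|\nu_t)=-\frac12\int|s-s^\nu|^2\,d\mu_t.$$
Hence $\|s-s^\nu\|_k^2\le2\kappa$, and $\mathrm{KL}(\mu_t\|\nu_t)\le\kappa$ on $I_k$.

The set $E_t=\{x:(x,t)\in\Omega,\ F_\nu^0<2\zeta\}$ satisfies
$$\nu_t(E_t)\le C\zeta\sigma^{-D}(1+2\ell\sigma)^D\le n^{-3}.$$
Since $\int(\sqrt{\mu_t}-\sqrt{\nu_t})^2\le\mathrm{KL}(\mu_t\|\nu_t)$, it follows that $\mu_t(E_t)\le2n^{-3}+2\kappa$. Also $\mu_t(|x|>1+2\ell\sigma)\le n^{-3}$.

On these two exceptional sets, use $|\Pi_k\phi-\Pi_ks|^2\le4D\ell^2/\sigma^2$. Elsewhere, use $|\Pi_k\phi-\Pi_ks|\le|\phi-s^\nu|+|s^\nu-s|$. Integrating over $I_k$ and applying (8) proves (14).

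### C.3 Quadrature

Let $\varphi$ be an entire function bounded by $C$ on a complex ball of radius $2R$ with real center. By Cauchy's estimate on complex lines, its Taylor polynomial of degree $\ell^4$ approximates it within $C2^{-\ell^4}$ on the real ball of radius $R$. So two positive measures on that real ball with equal moments up to degree $\ell^4$ give integrals of $\varphi$ that differ by at most $C2^{-\ell^4}$ times their mass.

We combine this with the following bound, valid for real $x$ and complex $y$:
$$\Big|\exp\Big(-\frac1{2t}\sum_i(x_i-y_i)^2\Big)\Big|\le e^{|\operatorname{Im}y|^2/(2t)}.\tag{15}$$

### C.4 Proof of part (b)

We match moments locally, as in Ghosal and van der Vaart (2001). Partition $\mathbb R^D$ into cubes of side $\sigma\wedge1$. By (7), $O(1+\sigma^{-d})$ of them carry mass. By Carathéodory's theorem, the restriction of $\mu$ to each cube has the same moments up to degree $\ell^4$ as a positive measure with $\widetilde O(1)$ atoms in the closed cube.

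By (15) and Section C.3, replacing $\mu$ by these atoms changes $F_\mu$ by at most $C2^{-\ell^4}\le\zeta^2$. The resulting finite sum is a circuit of size $\widetilde O(1+\sigma^{-d})$. Apply (14) with $\nu=\mu$, so that $\kappa=0$. ∎

### C.5 Proof of part (a)

**A piecewise polynomial measure.** Divide $U$ into $O(h^{-d})$ cubes of side at most $h$. On each cube, replace $H_i$ and $a_i$ by their Taylor polynomials $\widetilde H_i$ and $\widetilde a_i$, taking $\widetilde a_i=0$ if $\alpha=0$. Then $|H_i-\widetilde H_i|\le Ch^\beta$ and $|a_i-\widetilde a_i|\le Ch^\alpha$. Set
$$\widetilde G_i(z)=b_i+O_i(z,\widetilde H_i(z)),\qquad w_i=\widetilde a_i^2+h^{2\alpha},$$
$$Z=\sum_i\int_Uw_i,\qquad\nu=\frac1Z\sum_i(\widetilde G_i)_\#(w_i\,dz).$$
Since $a_i^2\le Cw_i$ and $w_i\le C$, we have $c\le Z\le C$.

Moreover, $|a_i^2-w_i|\le Ch^\alpha\sqrt{w_i}$, so $\Xi:=\sum_i\int(a_i^2-w_i)^2/w_i\le Ch^{2\alpha}$. Consider the two laws of the latent pair $(i,z)$, with densities $a_i^2$ and $w_i/Z$. Their chi-squared divergence, which bounds their relative entropy, equals $Z(\Xi+2-Z)-1\le Z\Xi$.

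Given $(i,z)$, the noisy observations are Gaussian with covariance $\sigma^2I_D$ and means $G_i(z)$ and $\widetilde G_i(z)$. The chain rule and data processing therefore give
$$\kappa\le C(h^{2\alpha}+h^{2\beta}\sigma^{-2}).\tag{16}$$

**A circuit for $F_\nu$.** Fix $i$ and one cube $Q$. Its contribution to $F_\nu$ is $\int_Q\varphi$, where
$$\varphi(z)=Z^{-1}w_i(z)\,(1,\widetilde G_i(z))\,e^{-|x-\widetilde G_i(z)|^2/(2t)}.$$
Let $x'$ be the first $d$ coordinates of $O_i^\top(x-b_i)$. Then $|x-\widetilde G_i(z)|\ge|x'-z|$. Hence $|\varphi|\le Ce^{-\ell^4/8}$ on the part of $Q$ outside the box
$$Q(x)=Q\cap\{|z-x'|_\infty\le\ell^2\sigma\}.$$
The endpoints of this box are obtained by clipping $x'_m\pm\ell^2\sigma$ to the edges of $Q$. An empty intersection then becomes a box of volume zero.

Cut each edge of $Q(x)$ into $2\ell^2$ equal parts, which gives boxes with sides at most $\sigma\wedge1$. On each, use tensor Gauss–Legendre quadrature with $\ell^4$ nodes per edge. This rule has positive weights and is exact up to degree $\ell^4$.

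The polynomials $w_i$ and $\widetilde G_i$ have bounded degrees and coefficients. On a complex ball of radius $C(\sigma\wedge1)$ around a point of $Q$, they are therefore bounded, and $|\operatorname{Im}\widetilde G_i|\le C\sigma$. By (15), the entire extension of $\varphi$ is bounded there, uniformly in $x$. Section C.3 shows that the total error over all $i$ and $Q$ is at most
$$C(2^{-\ell^4}+e^{-\ell^4/8})\le\zeta^2.$$

The nodes are affine in the endpoints of $Q(x)$, and the weights are constant multiples of the product of its $d$ edge lengths. The whole sum is thus a circuit of size $\widetilde O(h^{-d})$. Now (14) and (16) prove part (a). ∎

## D Proofs of the Technical Lemmas

### D.1 Proof of Lemma 2

On each block, $S$ is bounded and Lipschitz. We use Schauder theory for the Cauchy problem (Ladyzhenskaya et al., 1968, Theorem IV.5.1). For initial data in $C^{5/2}$, it gives a solution of
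$$\partial_tu=\tfrac12\Delta u+S\cdot\nabla u$$
in the parabolic Hölder class $C^{5/2,5/4}$ on the closed block. Start from $u(\cdot,\tau)=g$ and solve block by block. Then $u$ and its first two spatial derivatives are bounded and continuous, and Itô's formula gives $u=u_{S,g}$.

Fix $|y|\le1$, and evaluate all functions at $(y+\sqrt t\,\xi,t)$. Gaussian integration by parts gives $\mathbb E[\operatorname{div}V]=-\mathbb E[V\cdot s_y]$.

*(a)* Within each block,
$$\frac d{dt}\mathbb Eu=\mathbb E[\Delta u+S\cdot\nabla u]=\mathbb E[\nabla u\cdot(S-s_y)].$$
Integrating over $t$ and over $y\sim\nu$ gives
$$\nu_T(u(\cdot,T))-\nu_\tau(g)=\sum_k\Gamma_k(S,g;\nu).$$
We have $|\nu_\tau(g)-\nu(g)|\le2^j\sqrt{D\tau}$. Also, $p_S(g)$ is the integral of $u(\cdot,T)$ against $\mathcal N(0,(1+T)I_D)$. By Pinsker's inequality, this Gaussian is within $CT^{-1/2}$ of $\nu_T$ in total variation. Since $|u|\le1$, part (a) follows.

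*(b)* Let $t\in I_k$. From noise time $t$ to noise time $\tau$, the expected displacement of (3) is at most
$$\sum_{i\le k}3\sqrt D\,\ell\sigma_i+\sqrt{Dt}\le C\ell\sigma_k.$$
Since $g$ is $2^j$-Lipschitz and bounded by one, the function $w=u-g(y)$ satisfies $|w|\le C(\ell+|\xi|)\omega_{jk}$. Integration by parts gives
$$\begin{aligned}\frac d{dt}\mathbb Ew^2&=\mathbb E\big[2w(\Delta u+S\cdot\nabla u)+|\nabla u|^2\big]\\&=2\mathbb E[w\nabla u\cdot(S-s_y)]-\mathbb E|\nabla u|^2\\&\le2\mathbb E\big[w^2|S-s_y|^2\big]-\tfrac12\mathbb E|\nabla u|^2.\end{aligned}$$
Integrate over $I_k$, using $|S-s_y|\le C(\ell+|\xi|)/\sigma_k$ and $|I_k|=3\sigma_k^2$. This gives $\|\nabla u\|_{k,y}^2\le C\ell^4\omega_{jk}^2$.

*(c)* Conditioning on $X_t$ shows that $\Gamma_k(S,g;\mu)=\int_{I_k}\int\nabla u\cdot(S-s)\,d\mu_t\,dt$. Now combine Cauchy–Schwarz with (a), (b) and the trivial bound $|p_S(g)-\mu(g)|\le2$. ∎

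### D.2 Proof of Lemma 3

The field $\nabla u_{S,g}$ is bounded and continuous. Approximate it uniformly on a large compact set by a network in $\Phi$, and clip the output at an integer exceeding its supremum. Gaussian tails are uniform over $|y|\le1$ and $t\in I_k$, so the required network $v$ exists.

We have $C2^{J-K}\le\eta_j/2$. By Lemma 2(a), a failed test therefore gives $\sum_k\Gamma_k(S,g;P_n')\ge\eta_j/2$. The selected block has $\Gamma_k\ge\eta_j/(4\ell^2)$. By the choice of $v$ and Lemma 2(b),
$$\int\langle v,S-s_y\rangle_{k,y}\,P_n'(dy)\ge\frac{\eta_j}{4\ell^2}-\frac{C\ell}n\ge\frac{\eta_j}{5\ell^2},\qquad\|v\|_{k,y}\le C\ell^2\omega_{jk}.$$
Expand the square and use (8). For large $n$, the update (6) changes $L_k(\cdot;P_n')$ by at most
$$-\frac{2\eta_j^2}{5\ell^9\omega_{jk}^2}+\frac{C\eta_j^2}{\ell^{10}\omega_{jk}^2}+n^{-2}\le-\frac{\ell^6N_j}{n\omega_{jk}^2}.$$

The total loss $\sum_kL_k$ is nonnegative and starts below $C\ell^4$. Each step lowers it by at least $\ell^6/n$. So there are at most $Cn/\ell^2<n$ steps. ∎

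### D.3 Proof of Lemma 4

Fix $w$ and $k$, and write $e=e_k(S_w)$ and $e'=e_k(S')$. The loss difference at a data point $y$ is
$$f(y)=\langle S_w-S',\,S_w+S'-2s_y\rangle_{k,y}.$$
It satisfies
$$|f|\le C\ell^2,\qquad\mu(f)=e^2-e'^2,\qquad\mu(f^2)\le C\ell^2\|S_w-S'\|_k^2\le C\ell^2(e^2+e'^2).$$
By Bernstein's inequality, with probability at least $1-e^{-x}$,
$$\mu(f)-P(f)\le\tfrac12(e^2+e'^2)+C\ell^2x/n.$$
Take $x=|w|+3\ell$ and rearrange. By Kraft's inequality, the total failure probability over all $w$ and $k$ is at most $2Ke^{-3\ell}\le n^{-2}$. ∎
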